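# Can the correlations inferred by the Rényi rules be explained by a common source?

Claude

*Autonomous unpublished manuscript*

## Abstract

Uffink has argued that a rule of inference should be allowed to conclude that two systems are correlated from information about each of them separately. The consistency axioms of Shore and Johnson then admit a continuum of rules, maximizing the relative Rényi entropies of index $r>-1$. We ask whether the correlations these rules infer could have come from a common source. We consider two finite systems with a product prior, and alternative pieces of information about each, every one of which fixes a marginal distribution. The source may not depend on which information is supplied.

It is shown that a classical source always exists for $r=0$ (maximum entropy) and $r=1$ (least squares), and that for every other $r$ there are cases in which not even a quantum source exists. More generally, among the rules minimizing a smooth $\phi$-divergence with $\phi''>0$ for which $z\phi''(z)$ tends to $0$ or $\infty$ as $z\to\infty$, only least squares always admits a quantum source. As $r\to0$, the largest Clauser–Horne–Shimony–Holt value obtainable from two-state attributes tends to $3$, although at $r=0$ it is $2$. Outside the continuum, an infinite-dimensional family of divergences close to Shannon's always admits a classical source.

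## 1 Introduction

A rule which turns partial information into a probability distribution must also pronounce on matters about which the information is silent. If we are told something about one system and something about another, it must decide how the two are correlated. The maximum entropy principle of Jaynes (1957), starting from independence, decides that they are not. Shore and Johnson (1980) required this of every consistent rule, and obtained a uniqueness theorem.

Uffink (1995) isolated this requirement and rejected it. He gave two examples in which it is reasonable to infer a correlation: two persons who may be twins, and the two wings of an Einstein–Podolsky–Rosen experiment. With the requirement removed, he arrived at the rules that maximize a relative Rényi entropy. The correlations these rules infer have been disputed ever since. Pressé et al. (2013) regard them as biases which the data do not warrant. Jizba and Korbel (2019) defend them, citing entangled systems among others, and they have recently given two thermal models in which a shared environment produces exactly such a joint distribution (Jizba and Korbel, 2026).

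Parents, photon sources and heat baths are all things that the two systems have in common. So it is natural to ask whether something they have in common could produce the correlations which the Rényi rules actually infer. For a single joint distribution the answer is trivially yes. But a rule supplies a joint distribution for every choice of information about the two systems, and we know from Bell (1964) that a family of joint distributions need not have a common source.

We shall answer this question for the whole continuum, on finite state spaces and for information that fixes the marginals. Exactly two of the rules always admit a common source, and a classical one suffices for both. Each of the others sometimes infers correlations which no quantum state can produce.

Entropy and Bell's theorem have been connected before, but, as far as we know, not in this way. Horodecki, Horodecki and Horodecki (1999) and Canosa and Rossignoli (2002) infer a density matrix from the expectation of a joint Bell observable, and ask whether it is entangled. Vilasini and Colbeck (2019) use generalized entropies to test given correlations. In our problem the rule itself creates the correlations, out of classical information about the separate systems. The least squares posterior has been studied, for uniform priors, by Bertrand, Broniatowski and Marcotorchino (2021) and by Bertrand (2026).

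Section 2 introduces the rules and section 3 the requirement of a common source. The main theorem is stated in section 4. Section 5 examines the rules that lie close to the maximum entropy principle, and section 6 draws conclusions. The longer proofs are in the appendix.

## 2 The Rényi rules and their relatives

All state spaces will be finite and all priors strictly positive. Call a function $\phi$ *admissible* if it is continuous on $[0,\infty)$ and has a continuous, strictly positive second derivative on $(0,\infty)$. Given a prior $p$, the *$\phi$-rule* selects from a closed convex constraint set the distribution $q$ that minimizes

$$D(q,p)=\sum_x p(x)\,\phi\Big(\frac{q(x)}{p(x)}\Big).\tag{1}$$

Apart from the sign, this is Uffink's expression (13). To maximize his $U_r$, for $r>-1$, is to follow the rule with

$$\phi_r(z)=\frac{z^{1+r}-z}{r},\qquad \phi_0(z)=z\log z .$$

We call this the *$r$-rule*. For $r=0$ it is the maximum relative entropy principle (MREP), and for $r=1$ it is least squares. An important part will be played by

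$$\kappa(z)=z\phi''(z),$$

which equals $(1+r)z^r$ for the $r$-rule.

Now take two systems with state spaces $S,S'$ and joint prior $p(x)p'(y)$. By a *datum* about the first system we mean the information that its distribution is a given $\mu$. A datum $\nu$ about the second is defined likewise. We write $X=\mu/p$ and $Y=\nu/p'$ for the likelihood ratios. The two data confine the posterior to the couplings of $\mu$ and $\nu$, i.e. the joint distributions with these marginals. The coupling selected by the rule is denoted $q[\mu,\nu]$.

A coupling $q$ with density $z=q/(pp')$ is the selected one whenever there are functions $f,g$ such that, for all $x,y$ in the supports of $\mu,\nu$,

$$\phi'(z(x,y))=f(x)+g(y)\ \text{ if } z(x,y)>0,\qquad \phi'(0)\ge f(x)+g(y)\ \text{ if } z(x,y)=0.\tag{2}$$

This follows from convexity, because $f(x)+g(y)$ has the same expectation under all couplings. In particular the MREP selects the product $\mu\nu$.

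## 3 The requirement of a common source

Let $\mu_a$ and $\nu_b$ run through finite lists of data for the two systems. We call the family

$$q_{ab}=q[\mu_a,\nu_b]$$

a *box* of the rule. The marginal of $x$ does not depend on $b$, nor that of $y$ on $a$. So a box never allows signalling, in the sense of Popescu and Rohrlich (1994).

A box is *local* if there are a random variable $u$, with a distribution independent of $a$ and $b$, and conditional distributions $\alpha_a,\beta_b$ such that

$$q_{ab}(x,y)=\big\langle \alpha_a(x|u)\,\beta_b(y|u)\big\rangle .$$

It is *quantum* if there are a unit vector $\psi$ in a Hilbert space and projective measurements $(P^a_x)_x$, $(Q^b_y)_y$, with every $P$ commuting with every $Q$, such that

$$q_{ab}(x,y)=\langle\psi,P^a_xQ^b_y\psi\rangle .$$

By the usual dilations this covers mixed states and unsharp measurements on a tensor product. Local boxes are quantum, mixtures of quantum boxes are quantum, and merging outcomes preserves both properties. A box that is not even a limit of quantum boxes will be called *superquantum*.

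To see why this matters, let two systems of unknown common origin be sent to distant laboratories. In each laboratory a coin decides which procedure is carried out. All we know of procedure $a$ is that it leaves the first system in state $x$ with probability $\mu_a(x)$, and similarly for $b$. For each outcome of the coins, the rule recommends the distribution $q_{ab}$.

If we accept quantum theory, and regard the coins as irrelevant to the source, then every hypothesis about the source and the procedures yields a quantum box. So does every average over such hypotheses. A superquantum box is therefore not a possible state of belief for us, whatever we think about twins, heat baths or entanglement. The requirement to avoid such boxes is much weaker than that of Shore and Johnson, who allow only products.

It is convenient to let each datum have its own state space and prior, which we call an *attribute*. The resulting families $q_{ab}$ are *attribute boxes*. They involve nothing new. One takes the system to consist of all its attributes, independent under the prior, and records only the attribute that the datum is about (Lemma 1).

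Here is an example. Take $r=-\frac12$, the rule of maximum transition probability of van Fraassen, Hughes and Harman (1986). Let every attribute have the states $-1,+1$, and let every datum say that they are equally probable. If the prior odds on $-1$ are $o$ and $o'$, condition (2) shows that $E=\langle xy\rangle$ is given by

$$\sqrt{\frac{1+E}{1-E}}=\frac{\sqrt{oo'}+1}{\sqrt o+\sqrt{o'}} .$$

Give each system a first attribute with odds $3^2$ and a second with odds $99^2$. Then

$$E_{12}+E_{21}+E_{22}-E_{11}\approx0.790+0.790+0.999-0.471\approx2.11 .\tag{3}$$

This is the expression of Clauser, Horne, Shimony and Holt (1969), or CHSH, which is at most $2$ for a local box. Thus the rule violates a Bell inequality. The value (3) is still below the quantum bound $2\sqrt2$ of Tsirelson (1980), so one might hope that entanglement will come to the rescue.

## 4 Explanation by a common source: maximum entropy and least squares

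That hope is disappointed by the following theorem.

**Theorem 1** *Let $\phi$ be admissible, and suppose that $\kappa(z)$ tends to $0$ or to $\infty$ as $z\to\infty$. If $\phi$ is a quadratic polynomial, every box of the $\phi$-rule is local. If it is not, the rule has a superquantum box, with uniform priors and two data for each system.*

The hypothesis holds for every $r$-rule except the MREP, whose boxes are products. Hence:

**Corollary 1** *For $r=0$ and $r=1$ every box of the $r$-rule is local. For every other $r>-1$ some box is superquantum.*

Since the priors can be taken uniform, the same holds for the maximization of absolute Rényi entropies. The theorem also excludes many rules outside the continuum. Examples are the Jensen–Shannon divergence, with $\kappa=1/(1+z)$, and $\phi=z^{1+k}-z^{1-k}$ for $0<k<1$.

We prove the first half of the theorem at once, because the second half uses the same construction. The function

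$$T(\lambda)=\sum_x\min(\mu(x),\lambda p(x))$$

increases strictly from $0$ to $1$ as $\lambda$ runs from $0$ to $\max X$. Let $\lambda(u)$ be its inverse, and for $0<u<1$ put

$$K_\mu(x|u)=p\big(x\,\big|\,X>\lambda(u)\big).$$

One may imagine that $\mu$ is consumed at unit speed, every state not yet exhausted contributing in proportion to its prior. Then $K_\mu(\cdot|u)$ describes what is being consumed at time $u$. (A procedure of this kind is familiar from Bogomolnaia and Moulin, 2001.) The change of variable $u=T(\lambda)$ gives

$$m_t:=\int_0^tK_\mu(\cdot|u)\,du=\min(\mu,\lambda(t)p),\qquad m_1=\mu .\tag{4}$$

Let the source emit a uniformly distributed $u$, and let the two systems respond independently:

$$q(x,y)=\int_0^1K_\mu(x|u)\,K_\nu(y|1-u)\,du .\tag{5}$$

By (4) this is a coupling. Now $K_\mu(x|u)=p(x)c(u)$ for $u<u_x:=T(X(x))$, and it vanishes afterwards, where $c(u)>0$ does not depend on $x$. Define $v_y$ and $\tilde c$ similarly for $\nu$, and let $W(t)=\int_0^tc(u)\tilde c(1-u)\,du$. The density of (5) is

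$$z(x,y)=\max\big(W(u_x)-W(1-v_y),\,0\big).$$

This satisfies (2) for $\phi=z^2/2$. So (5) is the least squares posterior. Each factor in (5) depends on one datum only, and hence every box of this rule is local.

The second half of the theorem rests on the fact that *every* rule under consideration contains this same variable $u$. A datum that gives appreciable probability to states of very small and very unequal prior probability acts as a probe. Coupled to any given $\mu$, it reveals $u$, and the other system responds according to $K_\mu$. Two probes, coupled to each other, are perfectly correlated. These three couplings leave little freedom for the fourth, the coupling between two ordinary data, even if the source is quantum. Only least squares stays within the resulting bounds.

The two survivors can be told apart by admitting a third system.

**Corollary 2** *For three systems with a product prior and data that fix the three marginals, the MREP is the only $r$-rule whose posteriors can always be produced by a common source, classical or quantum.*

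By Corollary 1, applied with a trivial third system, we need only exclude $r=1$. Take three systems with states $\pm$ and uniform priors, and let the data for the first two give $-$ the probability $\frac14$. We use (2) with three functions instead of two. If the third datum equals the prior, the posterior density is the number of plus signs among the first two systems. If the third datum also gives $-$ the probability $\frac14$, the density is $\max((5k-4)/4,0)$, where $k$ is the total number of plus signs. The probability that the first two systems are both in state $-$ is $0$ in the first case and $\frac1{32}$ in the second. With a common source it could not depend on the third datum.

## 5 The neighbourhood of the maximum entropy principle

For fixed data the $r$-posterior tends to the product as $r\to0$. One might therefore expect that the rules with small $r$ offend only slightly. The opposite is true.

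**Theorem 2** *(i) For every $r>-1$, the CHSH expressions of attribute boxes of the $r$-rule with two-state attributes are at most $3$. Their supremum tends to $3$ as $r\to0$ with $r\ne0$.*

*(ii) Let $\epsilon>0$. For all sufficiently small $|r|\neq0$, the $r$-rule has a box which cannot be written as $cQ+(1-c)N$ with $c\ge\epsilon$, where $Q$ is quantum and $N$ is any family of joint distributions.*

Part (ii) measures the failure in the manner of Elitzur, Popescu and Rohrlich (1992). A quantum source cannot account for even a small fraction of the trials.

It would be wrong to conclude that the MREP is isolated among all rules of the form (1).

**Theorem 3** *Let $\tau$ be a signed measure on $[0,1]$ of total variation at most $1/200$, and let*

$$\phi'(z)=\log z+\int\cos(\omega\log z)\,d\tau(\omega).$$

*Then $\phi$ is admissible and every box of the $\phi$-rule is local. Unless $\tau$ is concentrated at $0$, some of its posteriors are not products.*

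If $\tau$ has a density, then $\kappa(z)\to1$ by the Riemann–Lebesgue lemma. So the hypothesis of Theorem 1 cannot be dropped. On the other hand, $\kappa\to1$ does not guarantee a common source. A superquantum box involves $\phi$ only on a bounded interval, and beyond that interval $\kappa$ can be changed at will.

## 6 Conclusions

The case for the Rényi rules rests on the observation that two systems may well be correlated even though our information concerns them separately. We have granted this observation and admitted every correlation that a classical or quantum source could produce. For two systems, and data that fix the marginals, the continuum then shrinks to two points. For three systems it shrinks to the MREP.

The pair that survives is a familiar one. Least squares is the alternative which Jaynes (1957) considered and set aside, and the same two methods were singled out on quite different grounds by Csiszár (1991).

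The requirement of a common source is not a demand of logic. It assumes that the choice of data tells us nothing about the source. This fails in Uffink's example of the twins, where the data are evidence of common parentage. A defender of the Rényi rules may thus reply that the rules should not be applied, one pair of data at a time, when the choice is known to be irrelevant to the source. But that is a restriction on their scope, and the rules with $r=0$ and $r=1$ do not need it for two systems.

Nor do our results count against a particular physical model in which a Rényi posterior happens to be correct. Our counterexamples use attributes with very unequal priors or, equivalently, very large state spaces. Finally, we have not classified the rules for which $\kappa$ has a finite positive limit, or no limit.

## 7 Appendix

We first construct the probes and complete the proof of Theorem 1, and then prove Theorems 2 and 3. The total mass of a non-negative vector $m$ is written $|m|$.

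### 7.1 Attributes and slices

**Lemma 1** *(a) Every attribute box is obtained from a box by merging outcomes. If the priors of the attributes are rational, the priors of that box can be taken uniform.*

*(b) The posterior $q[\mu,\nu]$ depends continuously on $p$ and $p'$, and on $\phi$ under locally uniform convergence.*

*Proof.* (a) Let maps $\pi,\pi'$ carry priors $\tilde p,\tilde p'$ on larger spaces to $p,p'$. Lift $\mu$ to $\tilde\mu=\tilde p\cdot(X\circ\pi)$, and lift $\nu$ likewise. A coupling of $\mu,\nu$ with density $z$ lifts to the coupling of $\tilde\mu,\tilde\nu$ with density $z(\pi x,\pi'y)$, and $D$ is unchanged. Conversely, the image of any coupling of $\tilde\mu,\tilde\nu$ is a coupling of $\mu,\nu$, and by Jensen's inequality its $D$ is no larger. So $q[\tilde\mu,\tilde\nu]$ is the lift of $q[\mu,\nu]$.

Apply this to the product of the attributes of each system, with the product prior and the coordinate projections. If that prior is rational, divide the states further into cells of equal probability.

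(b) The posterior is the unique minimizer, on a fixed compact set, of a continuous function that varies uniformly. ∎

For $0\le\rho\le\mu$ and $0\le t\le|\rho|$, define the *slice* $\mathrm{sl}(\rho,t)$ as the vector of the form $\min(\rho,\lambda p)$ that has mass $t$. A vector of this form is determined by its mass, and $\lambda$ can be kept bounded, so the slice is continuous in $(\rho,t)$. From (4),

$$\mathrm{sl}(\mu-m_t,\,t')=m_{t+t'}-m_t .\tag{6}$$

**Lemma 2** *(a) For every admissible $f$, the slice $\mathrm{sl}(\rho,t)$ is the unique minimizer of $\sum_x p(x)f(m(x)/p(x))$ subject to $0\le m\le\rho$ and $|m|=t$.*

*(b) Let $\mu$ be a fixed distribution with support $\{1,\dots,n\}$, and put $t_j=\mu(1)+\dots+\mu(j)$. If $p(j+1)<\epsilon p(j)$ for all $j<n$, then $m_{t_j}$ differs from the restriction of $\mu$ to $\{1,\dots,j\}$ by $O(\epsilon)$.*

*Proof.* (a) We may assume $t>0$, so that $\lambda>0$. Subtracting $f'(\lambda)z$ from $f(z)$ changes the sum by a constant. The new function decreases strictly up to $\lambda$ and increases strictly beyond it. So each term is minimized exactly at $m(x)=\min(\rho(x),\lambda p(x))$.

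(b) For small $\epsilon$, the ratio $X(j)$ increases with $j$. The vector $\min(\mu,X(j)p)$ then equals $\mu$ at the states $i\le j$ and is less than $\epsilon$ at the others. It dominates $m_{t_j}$ and exceeds it in mass by less than $n\epsilon$. ∎

### 7.2 Probes

In this subsection $\kappa$ tends to $0$ or to $\infty$. Let $0=t_0<t_1<\dots<t_n=1$. A *probe* for this partition is an attribute with states $1,\dots,n$ of prior probabilities $\delta_j<1/n$, and one further state that carries the remaining prior. Its datum gives probability $t_j-t_{j-1}$ to $j$. The further state thus has posterior probability zero, and we omit it from the notation.

**Lemma 3** *Let $\epsilon>0$, and let finitely many attributes with data $(p,\mu)$ be given. There is a probe whose coupling $q$ with each of them satisfies*

$$\big|q(x,j)-\big(m_{t_j}(x)-m_{t_{j-1}}(x)\big)\big|<\epsilon\quad\text{for all }x,j.$$

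*It can be chosen with $\delta_{j+1}<\epsilon\delta_j$ for all $j<n$ if $\kappa\to0$, and with $\delta_j<\epsilon\delta_{j+1}$ for all $j<n$ if $\kappa\to\infty$.*

*Proof.* We treat one attribute. For several, one takes the largest of the numbers $O$ and the smallest of the numbers $G$ defined below. Put $M=1/\min p$ and

$$f_\delta(z)=\delta\phi(z/\delta)-\delta\phi(1/\delta)-\phi'(1/\delta)(z-1),\qquad C_\delta(m)=\sum_xp(x)f_\delta\Big(\frac{m(x)}{p(x)}\Big).$$

Then $f_\delta\ge0$, $f_\delta(1)=f_\delta'(1)=0$ and $f_\delta''(z)=\kappa(z/\delta)/z$. The columns $q_j=q(\cdot,j)$ have fixed masses, so the rule minimizes $\sum_jC_{\delta_j}(q_j)$.

Fix $\eta>0$. Let $O(\delta)$ be the maximum of $C_\delta(m)$ for $0\le m\le\mu$. Let $G(\delta)$ be the minimum of

$$C_\delta(m)-C_\delta(\mathrm{sl}(\rho,|m|))$$

over all $0\le m\le\rho\le\mu$ with $\|m-\mathrm{sl}(\rho,|m|)\|_\infty\ge\eta$, or $\infty$ if there are none. By Lemma 2(a) and compactness, $G(\delta)>0$. Suppose that

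$$\sum_{i>j}O(\delta_i)<G(\delta_j)\qquad\text{for all }j<n.\tag{7}$$

Put $\rho_j=\mu-\sum_{i<j}q_i$. We claim that $q_j$ is within $\eta$ of $\mathrm{sl}(\rho_j,|q_j|)$. For $j=n$ the two are equal. If the claim failed for some $j<n$, we could replace $q_j$ by the slice and divide the rest of $\rho_j$ over the later columns in proportion to their masses. This gives another coupling. It saves at least $G(\delta_j)$ in column $j$ and costs at most $\sum_{i>j}O(\delta_i)$ in the later columns, contradicting minimality.

By induction on $j$, using (6) and the continuity of slices, the claim yields the assertion of the lemma once $\eta$ is small enough. It remains to arrange (7).

*The case $\kappa\to0$.* By Taylor's formula,

$$f_\delta(0)=\delta\int_0^{1/\delta}\kappa(z)\,dz,\qquad f_\delta(M)=\int_1^M(M-z)\frac{\kappa(z/\delta)}{z}\,dz .$$

Here $\int_0^1\kappa=\phi(0)-\phi(1)+\phi'(1)$ is finite. So both expressions tend to $0$ with $\delta$, and by convexity $O(\delta)\to0$. We can therefore choose $\delta_1,\delta_2,\dots,\delta_n$ in this order, each so small that (7) and the conditions on the ratios hold.

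*The case $\kappa\to\infty$.* Let $m$ and $\bar m=\mathrm{sl}(\rho,|m|)$ be as in the definition of $G$. Their midpoint competes with $\bar m$ in Lemma 2(a), so

$$C_\delta(m)-C_\delta(\bar m)\ \ge\ C_\delta(m)+C_\delta(\bar m)-2C_\delta\big(\tfrac12(m+\bar m)\big).$$

Every state contributes a non-negative amount to the right-hand side. At one state the two arguments $z_1<z_2\le M$ of $f_\delta$ differ by at least $\eta$, and there

$$f_\delta(z_1)+f_\delta(z_2)-2f_\delta\Big(\frac{z_1+z_2}2\Big)=\int_{z_1}^{z_2}\min(z-z_1,z_2-z)f_\delta''(z)\,dz\ \ge\ \frac{\eta^2}{8M}\inf_{z\ge\eta/2}\kappa(z/\delta).$$

Hence $G(\delta)\to\infty$ as $\delta\to0$. We now choose $\delta_n,\delta_{n-1},\dots,\delta_1$ in this order, each sufficiently small. ∎

Write $u^*=u$ if $\kappa\to0$, and $u^*=1-u$ if $\kappa\to\infty$. Let $J_j=[t_{j-1},t_j]$, and write $|J_j|$ for its length.

**Lemma 4** *For any attributes with data $(p,\mu)$ and $(p',\nu)$, and any partition, the following family is a limit of attribute boxes of the rule:*

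$$\begin{aligned}
q_{11}&=q[\mu,\nu], & q_{12}(x,j)&=\int_{J_j}K_\mu(x|u)\,du,\\
q_{21}(j,y)&=\int_{J_j}K_\nu(y|u^*)\,du, & q_{22}(i,j)&=|J_j|\text{ if }i=j,\text{ and }0\text{ otherwise}.
\end{aligned}$$

*Proof.* The first attributes of the two systems are the given ones. As the second attribute of the first system, take a probe from Lemma 3 for $(p',\nu)$ and the partition into the intervals $J_j^*$. Label by $j$ the state that belongs to $J_j^*$. This gives $q_{21}$ to within $\epsilon$.

If $\kappa\to\infty$, this labelling reverses the order used in Lemma 3. So in both cases the prior of state $j+1$ is less than $\epsilon$ times that of state $j$, and Lemma 2(b) applies to the probe.

As the second attribute of the second system, take a probe for the partition into the $J_j$, adapted both to $(p,\mu)$ and to the probe just constructed. This gives $q_{12}$ to within $\epsilon$ and, by Lemma 2(b), $q_{22}$ to within $O(\epsilon)$. ∎

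### 7.3 Completion of the proof of Theorem 1

The next lemma is an argument from vanishing probabilities, of the kind introduced by Hardy (1993). Rai et al. (2019) study such constraints on quantum boxes systematically.

**Lemma 5** *Let $(q_{ab})_{a,b=1,2}$ be a limit of quantum boxes with $q_{22}(i,j)=0$ for $i\neq j$. Let $x,y$ be outcomes, and let $I$ be a set of labels such that for each $j\notin I$ either $q_{12}(x,j)=0$ or $q_{21}(j,y)=0$. Then*

$$q_{12}(x,I)+q_{21}(I,y)-q_{22}(I,I)\ \le\ q_{11}(x,y)\ \le\ q_{12}(x,I).$$

*Proof.* Take a sequence of quantum boxes converging to the given one, and write $\approx$ when a difference tends to zero. Put $P=P^1_x$ and $Q=Q^1_y$. The squared norm of $(P^2_j-Q^2_j)\psi$ is the probability that exactly one of the two outcomes is $j$. So $\psi_j:=P^2_j\psi\approx Q^2_j\psi$, and

$$\|P\psi_j\|^2\approx q_{12}(x,j),\qquad\|Q\psi_j\|^2\approx q_{21}(j,y).$$

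Since $P$ and $Q$ commute, $PQ\psi_j\approx0$ for $j\notin I$. Hence $PQ\psi\approx PQ\chi$, where $\chi=\sum_{j\in I}\psi_j\approx\sum_{j\in I}Q^2_j\psi$. Now take expectations in $\chi$ of the operator inequalities $P+Q-1\le PQ\le P$. ∎

Being superquantum is an open property. So, by Lemma 1, a superquantum attribute box with two data on each side yields a superquantum box with uniform priors. Suppose that the rule has no such attribute box. We must show that $\phi$ is quadratic.

Take attributes with states $-,+$ and priors $(s,e)$ and $(s',e')$, where $s=1-e$ and $s'=1-e'$. Suppose the likelihood ratios $X_-,Y_-$ of the minus states lie in $(0,1)$. Then $K_\mu(-|u)$ equals $s$ for $u<X_-$ and vanishes for $u>X_-$, and similarly for $\nu$.

Apply Lemma 4 with $[0,1]$ cut at $X_-$ and $(Y_-)^*$. By our supposition the resulting family is a limit of quantum boxes. The set of $u$ for which both minus states are possible has length

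$$d=\min(X_-,Y_-)\ \text{ if }\kappa\to0,\qquad d=\max(X_-+Y_--1,\,0)\ \text{ if }\kappa\to\infty .$$

Let $I$ consist of the label of this interval, or be empty if $d=0$. Lemma 5 gives, for $q=q[\mu,\nu]$,

$$(s+s'-1)\,d\ \le\ q(-,-)\ \le\ s\,d .\tag{8}$$

To test (8) we choose the posterior first. By (2), a density $z$ is the posterior for its own marginals whenever

$$\phi'(z_{--})+\phi'(z_{++})=\phi'(z_{-+})+\phi'(z_{+-}).\tag{9}$$

*The case $\kappa\to0$.* Let $z_{--}=\zeta<1$ and $z_{++}=2$, and determine $z_{-+}=z_{+-}=\alpha$ from (9). As $\zeta\uparrow1$, the number $\alpha$ tends to a limit in $(1,2)$. Take $e'=e$ and choose $e\in(0,1)$ to satisfy the normalization

$$\zeta s^2+2\alpha se+2e^2=1,$$

which is possible by the intermediate value theorem. Since $1-s^2\le(1-\zeta)/(\alpha-\zeta)$, we have $e\to0$.

Now $X_-=Y_-=\zeta s+\alpha e$. This is smaller than the likelihood ratio of the plus state, and so lies in $(0,1)$. But

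$$(2s-1)d-q(-,-)=(s-e)(\zeta s+\alpha e)-\zeta s^2=e\,[\,s(\alpha-\zeta)-\alpha e\,],$$

which is positive for $\zeta$ close to $1$. This contradicts (8), so the case cannot occur.

*The case $\kappa\to\infty$.* For $s+s'>1$, the bounds (8) imply that

$$q(-,-)>0\iff X_-+Y_->1 .\tag{10}$$

It follows that $\phi'(0)$ is finite. For if it were $-\infty$, a coupling with $q(-,-)=0$ could be improved by mixing in a little of $\mu\nu$, whereas (10) requires this zero when $X_-+Y_-\le1$. Thus $h=\phi'-\phi'(0)$ is continuous on $[0,\infty)$. It increases strictly from $0$ to $\infty$, since $h'=\kappa(z)/z$.

Fix $\alpha>1$ and $\beta>0$. For $0\le\zeta<\min(1,\beta)$, put

$$z_{--}=\zeta,\qquad z_{-+}=\alpha,\qquad z_{+-}=\beta,\qquad z_{++}=\gamma(\zeta):=h^{-1}\big(h(\alpha)+h(\beta)-h(\zeta)\big).$$

Then (9) holds, and $\gamma(\zeta)>\max(\alpha,\beta)$. Choose positive $e_0,e_0'$ with $e_0+e_0'<1$ and $\alpha(1-e_0)e_0'>1$. The total mass

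$$\zeta ss'+\alpha se'+\beta es'+\gamma ee'$$

is less than $1$ at $(e,e')=(0,0)$ and greater than $1$ at $(e_0,e_0')$. Choose $(e,e')$ on the segment between these points so that it equals $1$. Then $s+s'>1$. Since $\gamma(\zeta)$ is bounded, $ee'$ stays bounded away from zero as $\zeta\to0$.

The ratios $X_-=\zeta s'+\alpha e'$ and $Y_-=\zeta s+\beta e$ are positive and smaller than those of the plus states, so they lie in $(0,1)$. Subtracting the total mass from their sum gives

$$X_-+Y_--1=\zeta(1-ee')+ee'\big(\alpha+\beta-\gamma(\zeta)\big).$$

By (10), this is at most zero for $\zeta=0$ and positive for $\zeta>0$. The first fact gives $\alpha+\beta\le\gamma(0)$. The second, with $\zeta\downarrow0$, gives the reverse inequality. Therefore

$$h(\alpha+\beta)=h(\alpha)+h(\beta)\qquad\text{for all }\alpha>1,\ \beta>0 .$$

Expanding $h(\alpha+\beta+\beta')$ in two ways shows that $h$ is additive on $(0,\infty)$. Being increasing, it is linear. So $\phi$ is quadratic. QED.

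### 7.4 Proof of Theorem 2

*The upper bound in (i).* We may assume $r\ne0$. In each attribute, label by $+1$ the state with the larger likelihood ratio, breaking ties arbitrarily. If $\mu$ or $\nu$ is a point mass, the covariance of $x$ and $y$ vanishes. Otherwise the couplings are $\mu(x)\nu(y)+t\,xy$, with covariance $4t$. The function $D$ is convex in $t$, and its derivative at $t=0$ is

$$\frac{1+r}{r}\,(X_+^r-X_-^r)(Y_+^r-Y_-^r),$$

which is zero or has the sign of $r$. So, after reversing the labels of the second system if $r>0$, all covariances are non-negative. With $A_a,B_b$ the means of $x$ and $y$, we obtain

$$A_aB_b\ \le\ E_{ab}\ \le\ 1-|A_a-B_b| .$$

Up to renumbering the data, every CHSH expression is $\pm(E_{12}+E_{21}+E_{22}-E_{11})$. With the plus sign, the triangle inequality bounds it by $3-|A_1-B_1|-A_1B_1\le3$. With the minus sign, it is at most its value for the product box plus the covariance in $q_{11}$, hence at most $2+1$.

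*The construction.* Fix $n\ge2$ and $\eta>0$. Let $\mu=\nu$ be uniform on $\{1,\dots,n\}$, let $p(j)=p'(j)\propto\theta^j$, and divide $[0,1]$ into $n$ equal intervals. Consider the family of Lemma 4. If $r>0$, reverse the labels of the first attribute of the second system.

By Lemma 2(b) we can fix $\theta$, independently of $r\neq0$, so that the two outcomes differ with probability less than $\eta$ under each of $q_{12},q_{21},q_{22}$. By Lemma 1(b), $q_{11}$ tends to the uniform distribution as $r\to0$. So for all small $|r|\ne0$, the two outcomes agree under $q_{11}$ with probability less than $1/n+\eta$.

By Lemma 4, some attribute box of the $r$-rule satisfies the same four inequalities. The extra states of the probes can be deleted and their priors renormalized, since this only multiplies $\sum(pp')^{-r}q^{1+r}$ by a constant. For $n=2$ the CHSH value exceeds $3-8\eta$, which completes (i).

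*Part (ii).* Suppose this attribute box equals $cQ+(1-c)N$ with $c>0$ and $Q$ quantum. In $Q$, the probability $\Delta_{ab}$ that the outcomes differ satisfies

$$2\Delta_{ab}=\sum_j\|(P^a_j-Q^b_j)\psi\|^2 .$$

By the triangle inequality, $\sqrt{\Delta_{11}}\le\sqrt{\Delta_{12}}+\sqrt{\Delta_{22}}+\sqrt{\Delta_{21}}\le3\sqrt{\eta/c}$. Therefore

$$c-9\eta\ \le\ c(1-\Delta_{11})\ <\ 1/n+\eta .$$

Choose $n$ and $\eta$ with $1/n+10\eta<\epsilon$. Merging outcomes preserves such decompositions, so the box given by Lemma 1(a) has the required property. QED.

### 7.5 Proof of Theorem 3

Put $H(t)=\int\cos\omega t\,d\tau(\omega)$. Then $\kappa(z)=1+H'(\log z)>0$, and $\phi'$ is integrable near $0$. So $\phi$ is admissible.

Fix the lists of data. Consider real functions $w$ of $(a,x;b,y)$, where $\mu_a(x)>0$ and $\nu_b(y)>0$, with the norm

$$\|w\|=\min\Big\{\sum_i|c_i|\ :\ w=\sum_ic_iA_i(a,x)B_i(b,y),\ \ |A_i|,|B_i|\le1\Big\}.$$

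This is the projective tensor norm, whose connection with local correlations is well known (Tsirelson, 1987). It makes these functions a Banach algebra under pointwise multiplication.

Let $\mathcal E$ average over $x$ with weights $\mu_a$, and let $\mathcal E'$ average over $y$ with weights $\nu_b$. These are commuting projections of norm $1$. So the projection $\Pi=(1-\mathcal E)(1-\mathcal E')$ has $\|\Pi\|\le4$ and $\|1-\Pi\|\le3$. Put

$$\Lambda=\log\frac{\mu_a(x)}{p(x)}+\log\frac{\nu_b(y)}{p'(y)} .$$

Then $\Pi\Lambda=0$. Although $\Lambda$ may be large, the addition formulas show that $\cos\omega\Lambda$ and $\sin\omega\Lambda$ have norm at most $2$.

On the ball $\|w\|\le R=\frac1{10}$, consider the map

$$F(w)=-\Pi\,H(\Lambda+w)-(1-\Pi)(e^w-1-w).$$

Write $\cos\omega(\Lambda+w)=\cos\omega\Lambda\,\cos\omega w-\sin\omega\Lambda\,\sin\omega w$ and expand in powers of $w$. For $0\le\omega\le1$, both the norm of this function and its Lipschitz constant in $w$ are at most $2(\cosh R+\sinh R)=2e^R$. Hence

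$$\|F(w)\|\le\frac{8e^R}{200}+3(e^R-1-R)<R,\qquad\operatorname{Lip}F\le\frac{8e^R}{200}+3(e^R-1)<1 .$$

So $F$ has a fixed point $w$ in the ball. Applying $1-\Pi$ and $\Pi$ to the equation $w=F(w)$ gives

$$(1-\Pi)(e^w-1)=0,\qquad\Pi\,\phi'(e^{\Lambda+w})=0 .$$

The first equation says that $\mu_a\nu_be^w$ is a coupling for every $a,b$. The second says that its density $e^{\Lambda+w}$ satisfies (2). Thus $q_{ab}=\mu_a\nu_be^w$.

Now $\|e^w-1\|\le e^R-1<\frac14$. Take a representation of $e^w-1$ that attains this norm, and apply $\Pi$ to it term by term. Since $e^w-1=\Pi(e^w-1)$, we obtain

$$e^w=1+\sum_i\pi_i\tilde A_i\tilde B_i,$$

where $|\tilde A_i|,|\tilde B_i|\le1$, $\mathcal E\tilde A_i=\mathcal E'\tilde B_i=0$, and the weights $\pi_i=4|c_i|$ sum to less than $1$. Add a term with $\tilde A=\tilde B=0$ to make the sum equal to $1$.

Let the source choose $i$ with probability $\pi_i$, together with an independent fair sign $\sigma$. Let the systems respond independently with the distributions $\mu_a(1+\sigma\tilde A_i)$ and $\nu_b(1+\sigma\tilde B_i)$. This reproduces $q_{ab}$, so the box is local.

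Finally, suppose that all posteriors are products. For two-state attributes with strictly positive data, stationarity gives (9) with $z=XY$. The logarithms of $X_\pm$ and $Y_\pm$ can be any numbers $\xi_-<0<\xi_+$ and $\upsilon_-<0<\upsilon_+$. Differentiating (9) with respect to $\xi_-$ and $\upsilon_+$ gives $H''(\xi_-+\upsilon_+)=0$, so $H''$ vanishes identically. Since $H$ is bounded, it is constant. By uniqueness of the cosine transform, $\tau$ is concentrated at $0$. QED.
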